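# Private Learnware Identification Is Either Logarithmic or No Better Than Blind Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learnware market* should find a helpful model for a user without seeing her raw data and without going through all of its $C$ models. We determine, for every class of models, when this is possible under pure or concentrated differential privacy. Each class has a critical tolerance. If the permitted excess loss is above it, examining $O(\log C)$ learnwares suffices, and the user sends one locally private bit from each of $O(\log C)$ records. If it is below, no procedure that examines $q$ learnwares has worst-case success probability above $q/C$, whatever its specification, index, sample size or privacy budget. The critical tolerance is the best approximation gap of an *evolvable kernel*, a kernel that is rebuilt from a few anchor learnwares. Kernel mean embeddings combined with a tree of anchors therefore succeed whenever any private method beats blind search. Every fixed architecture built from arithmetic, comparisons and exponentials has critical tolerance zero. In contrast, a single fixed kernel fails already for intervals, and some classes of VC dimension two admit nothing better than blind search. A boosting theorem with explicit constants extends the gap between logarithmic and blind search to approximate differential privacy.

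## 1 Introduction

In the *learnware paradigm* (Zhou 2016; Zhou and Tan 2024), developers place trained models in a market, and a user retrieves one that suits her task. Data stay with their owners. The parties exchange *specifications* instead, usually compressed kernel mean embeddings (Wu et al. 2023).

A large market cannot try every model for every user. Xie et al. (2023) therefore route the search through anchor learnwares. Liu, Tan, and Zhou (2024) go further with ELSI. Their specifications *evolve*, in that each learnware is described by reference to the others, and the user descends an indexed tree by responding to a few anchors at each level. Their guarantee assumes that all loss functions lie in a ball of one fixed reproducing kernel Hilbert space (RKHS). For the Gaussian kernel, this excludes any discontinuous loss. The protection offered by kernel specifications has been studied separately (Lei, Tan, and Zhou 2024). These works analyze particular designs, and they leave two questions open:

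- *For which models can any private procedure avoid examining the entire market?*
- *When it can, how few learnwares suffice, and what must the specification and the index look like?*

We answer both by applying the idea of evolution to the kernel itself. Our contributions are as follows:

- We prove a dichotomy for every model class (Theorem 4.2). Either private identification is possible with $O(\log C)$ examined learnwares, or examining a uniformly random subset is exactly optimal in the worst case. Rates such as $\sqrt C$ or $C/\log C$ never occur. The first case is characterized by the existence of an evolvable kernel.
- We give one procedure that covers the whole first case. It uses locally private kernel mean embeddings and a precomputed tree of anchors. For binary classification, beating blind search also suffices to estimate the losses of *all* $C$ models (Corollary 4.5).
- We boost any weak identification protocol to a logarithmic one, with explicit constants, for any family of tasks and under approximate differential privacy (Theorem 4.6).
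- We place natural classes on each side and show that the logarithm is necessary (Section 5). For piecewise linear classifiers, the number of examined learnwares does not depend on the size of the models.

The closest antecedent is the *inference dimension* of Kane et al. (2017). They show that if one label in every small set can be inferred from queries on the others, then logarithmically many queries label a whole pool. Our leave-one-out condition comes from their work. They fix the type of query and require exact inference, whereas our converse starts from an arbitrary randomized protocol with an arbitrarily small advantage. The weak-to-strong viewpoint is that of boosting (Schapire 1990), and counting transmitted objects instead of bits follows Kane et al. (2019).

On the privacy side, work on selection mainly counts records (McSherry and Talwar 2007; Gopi et al. 2020), and private embeddings for a fixed kernel are known (Balog, Tolstikhin, and Schölkopf 2018). Feldman and Xiao (2015) characterize pure private learning by one-way communication. Edmonds, Nikolov, and Ullman (2020) characterize non-interactive locally private query release by a factorization norm. Alon, Bassily, and Moran (2019) prove a dichotomy for a different resource, public examples. To our knowledge, the number of models that private identification must examine has not been characterized before.

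**Organization.** Section 2 recalls the tools and Section 3 sets up the problem. Section 4 states the general results, Section 5 applies them, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminary

**Kernel Mean Embedding and Factorization.** A feature map $\phi$ into a Hilbert space defines the kernel $\langle\phi(z),\phi(z')\rangle$ and the mean embedding $\mathbb E_{z\sim P}\phi(z)$. For a possibly infinite matrix $F$, the factorization norm $\gamma_2(F)$ is the infimum of $\sup_g\|u_g\|\cdot\sup_z\|\phi(z)\|$ over representations $F(g,z)=\langle u_g,\phi(z)\rangle$. Direct sums and tensor products give
$$\gamma_2(F+F')\le\gamma_2(F)+\gamma_2(F'),\qquad \gamma_2(F\circ F')\le\gamma_2(F)\gamma_2(F'),\tag{1}$$
where $\circ$ is the entrywise product.

**Exponential Weights.** Let $w_1$ be uniform on $[C]$ and let $w_{t+1}(c)\propto w_t(c)e^{-\lambda s_t(c)}$ with $\lambda=\sqrt{8\ln C/T}$. For all score vectors $s_1,\dots,s_T\in[0,1]^C$ and all $c$,
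$$\sum_{t=1}^T\big(\langle w_t,s_t\rangle-s_t(c)\big)\le\sqrt{(T/2)\ln C}\tag{2}$$
(Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

**Differential Privacy.** A user's strategy is $(\varepsilon,\delta)$-differentially private (DP) if, whatever the market does, changing one record turns the probability $x$ of any set of transcripts into at most $e^\varepsilon x+\delta$. The case $\delta=0$ is *pure* DP. Randomized response flips a bit with probability $1/(1+e^\varepsilon)$. A strategy that uses each record only to produce one such bit is $\varepsilon$-*locally* private, and in particular pure DP.

## 3 Formulation

Let $\mathcal Z$ be the set of records. We represent a learnware by its loss function $g:\mathcal Z\to[0,1]$, drawn from a publicly known class $\mathcal G$. For labeled records, $g(x,y)=\ell(f(x),y)$. For unlabeled records, as in Liu, Tan, and Zhou (2024), $g(x)=\ell(f(x),f'(x))$, where $f'$ is the labeling that the market treats as ground truth. To avoid measure theory, we take $\mathcal Z$, $\mathcal G$ and all message alphabets to be countable. This allows rational inputs and weights of unlimited precision.

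**Submitting Stage.** The market receives $M=(g_1,\dots,g_C)\in\mathcal G^C$, with $C\ge2$. It may compute any specifications and any index.

**Deploying Stage.** The user holds $D\sim P^m$ for an unknown task $P$. Write $L_P(g)=\mathbb E_{z\sim P}g(z)$. A learnware $g$ is *$\alpha$-optimal* if its regret is at most $\alpha$:
$$L_P(g)-\min_{c\in[C]}L_P(g_c)\le\alpha.\tag{3}$$

The parties have private coins and a shared random seed, which is part of the transcript. A protocol takes a bounded number of steps, and the transcript so far determines which kind of step comes next:

1. The user sends a message of any length.
2. The market sends one *hint* bit. This happens at most $K$ times.
3. The market *opens* a learnware: it announces an index $c$ and then shows $g_c$. This happens at most $q$ times.

The returned learnware must have been opened. We regard $q$ as the number of examined learnwares. The numbers $K$ and $m$ may be arbitrary functions of $C$, so the hints can include a fixed-length specification of every learnware. The model also covers a market that privately reads $q$ learnwares and $K$ bits of its index after the user arrives, since it could send her what it reads.

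The *success probability* at tolerance $\alpha$ is the infimum, over markets and tasks, of the probability that some opened learnware is $\alpha$-optimal. *Blind search* opens $q\le C$ learnwares at random and achieves at least $q/C$.

Our lower bounds need only a weak form of privacy. A protocol has *finite privacy loss* if there is $\rho<\infty$ such that, for every market and any two datasets, the KL divergence between the two transcript laws is at most $\rho$. By group privacy, pure DP and zero-concentrated DP (Bun and Steinke 2016) imply this for any budget.

## 4 Our Approach

Section 4.1 introduces evolvable kernels and states the dichotomy. Section 4.2 turns such a kernel into an index. Section 4.3 boosts weak protocols directly.

### 4.1 Evolvable Kernels and Learnware Identification

A fixed kernel has to represent every loss at once. An evolvable kernel first sees a few anchors. It must never overestimate a loss, but it needs to be accurate only for a typical learnware from the same population as the anchors.

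**Definition 4.1.** An *$(n,U,\zeta)$-evolvable kernel* for $\mathcal G$ assigns to each anchor tuple $A\in\mathcal G^n$ a feature map $\phi_A$ with $\|\phi_A(z)\|\le1$, and to each $g\in\mathcal G$ a vector $u_{A,g}$ with $\|u_{A,g}\|\le U$. We require
$$\langle u_{A,g},\phi_A(z)\rangle\le g(z)\qquad\text{for all }A,g,z,\tag{4}$$
and, for every $z$ and every finitely supported distribution $w$ on $\mathcal G$,
$$\mathbb E_{A\sim w^n,\;g\sim w}\big[g(z)-\langle u_{A,g},\phi_A(z)\rangle\big]\le\zeta.\tag{5}$$
The *critical tolerance* $\zeta^*(\mathcal G)\in[0,1]$ is the infimum of the gaps $\zeta$ attainable with finite $n$ and $U$.

The RKHS assumption of Liu, Tan, and Zhou (2024) gives the case $n=0$, $\zeta=0$. The definition mentions neither privacy nor protocols nor the market size, yet it governs all private protocols.

**Theorem 4.2.** *Let $\mathcal G$ be any class of losses with values in $[0,1]$.*

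*(a) If $\alpha>\zeta^*(\mathcal G)$, then for all $\varepsilon,\beta>0$ and every $C$, an $\varepsilon$-locally private protocol returns an $\alpha$-optimal learnware with probability at least $1-\beta$, for every market and task. It opens $O(\log C)$ learnwares, sends no hints, and receives one bit from each of $O(\log C)$ records. In the deploying stage, the market only follows one path in a precomputed tree of size $C^{O(1)}$. The constants depend only on $\mathcal G,\alpha,\varepsilon,\beta$.*

*(b) If $0\le\alpha<\zeta^*(\mathcal G)$, then for all $C,q,m,K$, every protocol with finite privacy loss has success probability at most $q/C$.*

*(c) If the losses take values in $\{0,1\}$, then $\zeta^*(\mathcal G)\in\{0,1\}$.*

Part (a) does not require the user's task to resemble any developer's task. Part (b) has no error term. Suppose, for example, that some pure DP protocol on markets of 100 classifiers opens 99 of them and succeeds with probability 0.991 at some tolerance below one. Then markets of every size can be searched to any accuracy with logarithmically many openings.

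Part (b) is the contrapositive of the following statement.

**Proposition 4.3.** *Suppose that a protocol with finite privacy loss opens an $\alpha$-optimal learnware with probability at least $p>q/C$, for every market of size $C$ and every task concentrated on one record. Then $\zeta^*(\mathcal G)\le\alpha$.*

The proof uses the protocol as a test. We hide $g$ among $C-1$ anchors and ask how likely it is to be opened. If $g$ is much better than the anchors, this probability is at least $p$. On the other hand, among any $C$ learnwares, one is opened with probability at most $q/C$. As long as $g$ stays closed, the user sees only anchors and hints, and privacy then forces the probability to be close to an inner product of bounded vectors. A polynomial in finitely many such tests gives the kernel.

### 4.2 Making the Design Feasible: An Index of Anchors

Algorithm 1 keeps weights on the market and draws anchors from them. The user's specification is a one-bit-per-record sketch of her mean embedding under the current kernel. By Eq. (4), this embedding never makes the best learnware look worse than it is. By Eq. (5), it evaluates the currently favored learnwares almost correctly. As the weights move, the kernel follows them.

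We may assume that the feature space is $\ell^2$ and, after adding one coordinate, that $\|\phi_A(z)\|=1$. For a sequence $\xi$ of independent standard Gaussians, write $\xi(u)=\sum_j\xi_ju_j$.

---

**Algorithm 1: Identification with an Evolvable Kernel**

**Input:** Market $M$, an $(n,U,\zeta)$-evolvable kernel with $U>0$, constants $\varepsilon,\eta>0$.
**Output:** A learnware.

1. Set $\kappa=\sqrt{\pi/2}\,\coth(\varepsilon/2)$, $m_0=\lceil\kappa^2U^2/\eta^2\rceil$ and $T=\lceil\ln C/(2\eta^2)\rceil$. Let $w_1$ be uniform.
2. For $t=1,\dots,T$:
   - The market draws $n$ anchors $A_t$ independently from $w_t$ and opens them.
   - The user takes fresh records $z_1,\dots,z_{m_0}$ and fresh Gaussian sequences $\xi^1,\dots,\xi^{m_0}$ from the seed. She sends the randomized responses $y_i$ of $\operatorname{sign}\xi^i(\phi_{A_t}(z_i))$.
   - The score $s_t(c)$ is $\frac{\kappa}{m_0}\sum_i y_i\,\xi^i(u_{A_t,g_c})$, clipped to $[0,1]$. Exponential weights gives $w_{t+1}$.
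3. The market draws $c$ from $\frac1T\sum_tw_t$, and opens and returns $g_c$.

---

**Proposition 4.4.** *Algorithm 1 is $\varepsilon$-locally private, opens at most $nT+1$ learnwares, uses $m_0T$ records, and has expected regret at most $\zeta+3\eta$.*

**The Index.** Draw the seed and the market's coins in the submitting stage. Each move of the market is then a function of the bits received so far. All moves can be stored in a tree of depth $T$ and fan-out $2^{m_0}$, with $n$ anchors at each internal node. For fixed $U,\varepsilon,\eta$ this tree has $C^{O(1)}$ nodes. No scores need to be computed when a user arrives.

**Evaluating the Whole Market.** The evolvable specification of Liu, Tan, and Zhou (2024) records the loss of every model on every task. All the entries for one task can be obtained with logarithmically many openings as well. Write $1-\mathcal G=\{1-g:g\in\mathcal G\}$.

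**Corollary 4.5.** *Suppose $\zeta^*(\mathcal G)=\zeta^*(1-\mathcal G)=0$. For all $\alpha,\varepsilon,\beta>0$, an $\varepsilon$-locally private protocol estimates all $C$ losses within $\alpha$, with probability at least $1-\beta$. It opens $O(\log C)$ learnwares and uses $O(\log^2C)$ records.*

In binary classification with labeled records, flipping the label turns $\mathcal G$ into $1-\mathcal G$, so their critical tolerances are equal. In that setting, any class that can be searched better than blindly can also be evaluated in full.

### 4.3 Boosting a Weak Protocol

The constants produced by Proposition 4.3 can be very large, and the proposition does not cover approximate DP. The next theorem bypasses the kernel. It applies equally to finite classes and to small samples.

**Theorem 4.6.** *Let $\mathcal P$ be any family of tasks. Suppose that an $(\varepsilon,\delta)$-DP protocol $\Pi$, with $q$ openings and $K$ hints, opens an $\alpha$-optimal learnware with probability at least $p>q/C_0$ for every market in $\mathcal G^{C_0}$ and every $P\in\mathcal P$. Put $H=2^KC_0^q$ and*
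$$\theta=\max\Big\{\,p-\frac q{C_0}-\sqrt{\frac{\ln H}{2C_0}},\ \ \frac1H\Big(p-\frac q{C_0}\Big)\Big\}>0 .$$
*For every $C$ and $\beta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP protocol that opens an $\alpha$-optimal learnware with probability at least $1-\beta$, for every market in $\mathcal G^C$ and every $P\in\mathcal P$. In it, the user runs her side of $\Pi$ on $T=\lceil3\theta^{-2}\ln(C/\beta)\rceil$ disjoint batches, and at most $qT$ learnwares are opened.*

The user can then choose among the opened learnwares on her own side. The second term in $\theta$ shows that any advantage over blind search is enough. The first term is the efficient one. If $p\ge2/3$ and $K+q\log_2C_0\le C_0/10$, then $\theta\ge1/3$, and $O(\log(C/\beta))$ runs suffice with an absolute constant.

## 5 Model Classes

### 5.1 Fixed Architectures Are on the Logarithmic Side

**Theorem 5.1.** *(a) Let $\mathcal Z\subseteq[0,1]^d$, and suppose that each $g\in\mathcal G$ is determined by the signs of at most $S$ affine functions, which may depend on $g$. For every $n$, there is an evolvable kernel with $n$ anchors and gap $d(d+1)/(n+1)$. Hence expected regret $\alpha\in(0,1)$ is attainable with $O(d^2\alpha^{-3}\log C)$ openings, with an absolute constant.*

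*(b) Let $\mathcal Z\subseteq\mathbb R^d$ and $\mathcal G\subseteq\{g_\omega:\omega\in\mathbb R^{d'}\}$. Suppose that $(z,\omega)\mapsto g_\omega(z)$ is computed by a fixed loop-free program using arithmetic, comparisons, $\exp$ and $\log$. Then $\zeta^*(\mathcal G)=\zeta^*(1-\mathcal G)=0$.*

Part (a) covers the classification losses of linear models, tree ensembles and ReLU networks of bounded size. Their size affects the number of records, but not the number of openings. Part (b) adds bounded regression losses, sigmoid networks and softmax attention. Neither part assumes a margin, bounded weights or bounded precision.

### 5.2 The Logarithm and the Evolution Are Both Necessary

**Theorem 5.2.** *Let $\mathcal Z=\mathbb N$, and let $\mathcal G$ consist of the losses $\mathbf 1[z\notin[s,t)]$. For $\alpha<1$, every protocol with finite privacy loss has success probability at most $(2^q-1)/C$.*

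This class has $\zeta^*=0$ by Theorem 5.1(b), so the number of openings in Theorem 4.2(a) has the best possible order. Moreover, this class has no kernel with $n=0$ and gap below one. Such a kernel would give constant success probability with a single opening, by Proposition 4.4 and Markov's inequality.

### 5.3 Classes That Force Blind Search

**Theorem 5.3.** *Let $\mathcal Z$ be the disjoint union of the planes $\mathbb F_r^2$ over all primes $r$. The losses $\mathbf 1[z\notin\Gamma]$, where $\Gamma$ is a line in one of these planes, form a class of VC dimension two with $\zeta^*=1$. Every $\{0,1\}$-valued class of infinite VC dimension also has $\zeta^*=1$.*

Finite VC dimension is therefore necessary but not sufficient. The second statement applies, for instance, to a market that accepts decision trees of unbounded size. Lines over finite fields are a known obstruction to pure private learning (Feldman and Xiao 2015) and to the decompositions used for Theorem 5.1(b) (Chernikov and Starchenko 2018).

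## 6 Conclusion

Away from the critical tolerance, private learnware identification either takes logarithmically many examinations or cannot improve on blind search. Evolvable kernels decide which case holds, and in the first case kernel specifications with an indexed tree of anchors always suffice.

These are worst-case, information-theoretic results, and they do not restrict cryptographic protocols. The norm $U$, and with it the sample size and the exponent of the index, can grow rapidly with the architecture. Under approximate DP we have proved the gap but have not located the threshold. Doing so, and finding small evolvable kernels for practical task families, remain open.

## Appendix A: Protocols and Factorization

A partial transcript is *consistent* with $M$ if the learnwares shown in it agree with $M$. It may end after an index is announced and before that learnware is shown. Sums over transcripts include averaging over the seed.

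The probability that a run passes through a partial transcript $\tau$ factors as
$$\Pr[\tau\mid M,D]=a_\tau(M)\,b_\tau(D),\qquad a_\tau,b_\tau\in[0,1].\tag{6}$$
Here $b_\tau$ is the product of the conditional probabilities of the user's messages. The factor $a_\tau$ is the corresponding product for the market, and it is zero unless $\tau$ is consistent with $M$. We extend the user's strategy arbitrarily to transcripts on which it is undefined.

Put $H=2^KC^q$. A market that chooses all hints and indices uniformly at random passes through a consistent $\tau$ with probability at least $b_\tau(D)/H$. Hence, for any prefix-free set $\mathcal T$ of partial transcripts that are all consistent with one market,
$$\sum_{\tau\in\mathcal T}b_\tau(D)\le H.\tag{7}$$

The first lemma is a privacy analogue of the factorization of communication protocols (Linial and Shraibman 2009). We write $z$ also for the dataset $(z,\dots,z)$.

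**Lemma A.1.** *Let the protocol have privacy loss at most $\rho$, and let $\mathcal T$ be as in Eq. (7). Let $F(M,z)$ be the probability that the run on $(M,z)$ passes through $\mathcal T$. For every $\eta>0$, $F$ is entrywise within $\eta$ of a matrix with $\gamma_2\le He^{(\rho+1)/\eta}$.*

*Proof.* Fix a record $z_0$, and give $\mathcal T$ the measure $\nu(\tau)=b_\tau(z_0)$. Its total mass is at most $H$. Let $\Lambda=e^{(\rho+1)/\eta}$ and $R_z(\tau)=b_\tau(z)/b_\tau(z_0)$. In $L^2(\nu)$, define
$$v_M(\tau)=a_\tau(M),\qquad \psi_z(\tau)=R_z(\tau)\mathbf 1[R_z(\tau)\le\Lambda].$$
Then $\|v_M\|\le\sqrt H$ and $\|\psi_z\|\le\Lambda\sqrt H$. Transcripts with $b_\tau(z_0)=0$ have probability zero, because $\rho<\infty$. By Eq. (6), $F(M,z)-\langle v_M,\psi_z\rangle$ is therefore the probability of passing through some $\tau\in\mathcal T$ with $R_z(\tau)>\Lambda$.

Stop the run when it reaches $\mathcal T$ or ends. The likelihood ratio of the stopped transcript under $z$ against $z_0$ is $R_z$, so $\mathbb E\ln R_z\le\rho$ by data processing. The negative part of a log-likelihood ratio has mean at most $1/e$. Markov's inequality now gives $\Pr[R_z>\Lambda]\le(\rho+1)/\ln\Lambda=\eta$. ∎

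Call a family of matrices $(F_A)_A$ *tame* if, for every $\eta>0$, there is a finite $U$ such that every $F_A$ is entrywise within $\eta$ of a matrix with $\gamma_2\le U$.

**Lemma A.2.** *If $(F^1_A),\dots,(F^N_A)$ are tame with entries in $[0,1]$, and $\Psi:[0,1]^N\to\mathbb R$ is continuous, then the entrywise composition $\Psi(F^1_A,\dots,F^N_A)$ is tame.*

*Proof.* Choose a polynomial within $\eta/2$ of $\Psi$. It is uniformly continuous on $[-1,2]^N$. We can thus replace the $F_A^i$ by sufficiently close matrices of uniformly bounded $\gamma_2$ while changing its value by at most $\eta/2$. Eq. (1) bounds the norm of the result independently of $A$. ∎

## Appendix B: Proof of Proposition 4.3

**The Test.** For $B\in\mathcal G^{C-1}$, arrange $B$ and $g$ in uniformly random order and run the protocol on the dataset $z$. Let $o_B(g,z)$ be the probability that the position of $g$ is opened. Write $B(z)=\min_{h\in B}h(z)$. The test has three properties.

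1. If $g(z)<B(z)-\alpha$, then $o_B(g,z)\ge p$, since $g$ is the only $\alpha$-optimal learnware.
2. For any $g_1,\dots,g_C$ and $z$, some $i$ has $o_{g_{-i}}(g_i,z)\le q/C$. Indeed, these $C$ numbers sum to the expected number of opened positions.
3. The family $(o_B)_B$ is tame. For a fixed order, apply Lemma A.1 to the complete transcripts that agree with $B$ and never open the position of $g$. Then average over the orders and subtract from one.

**A Minorant.** Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,q/C]$ and equal to $0$ on $[p,1]$. Fix $\eta\in(0,1)$ and an integer $n\ge C\lceil1/\eta\rceil/\eta$. For $A\in\mathcal G^n$, set
$$\Phi_A(g,z)=\max_B\ \chi\big(o_B(g,z)\big)\,\big(B(z)-\alpha\big)_+ ,$$
where $B$ ranges over the subtuples of $A$ of length $C-1$. If a term is nonzero, then $o_B(g,z)<p$, so $g(z)\ge B(z)-\alpha$ by property 1. Hence $0\le\Phi_A(g,z)\le g(z)$.

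**Its Gap.** Fix $z$ and $g_0,\dots,g_n$. Call $i$ *loose* if $\Phi_{g_{-i}}(g_i,z)<g_i(z)-\alpha-\eta$. Cover $[0,1]$ by $\lceil1/\eta\rceil$ intervals of length $\eta$.

Suppose that $C$ loose indices have their values $g_i(z)$ in one interval. By property 2, one of them satisfies $o_B(g_i,z)\le q/C$, where $B$ consists of the other $C-1$. Then
$$\Phi_{g_{-i}}(g_i,z)\ge B(z)-\alpha\ge g_i(z)-\eta-\alpha,$$
a contradiction. So fewer than $C\lceil1/\eta\rceil\le\eta n$ indices are loose, and each has gap at most one. The average gap over $i$ is at most $\alpha+2\eta$. Independent draws from $w$ are exchangeable, so
$$\mathbb E_{A\sim w^n,\,g\sim w}[g(z)-\Phi_A(g,z)]\le\alpha+2\eta.$$

**The Kernel.** The matrix $(g,z)\mapsto B(z)$ has $\gamma_2\le1$. By property 3 and Lemma A.2, $(\Phi_A)_A$ is tame. Choose approximations within $\eta$ of uniformly bounded $\gamma_2$, and subtract $\eta$ from every entry. Factorizations of these matrices, scaled so that $\|\phi_A(z)\|\le1$, satisfy Eq. (4). They satisfy Eq. (5) with $\zeta=\alpha+4\eta$. Let $\eta\to0$. ∎

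## Appendix C: Upper Bounds and the Dichotomy

**Proof of Proposition 4.4.** Privacy and the counts are immediate. The randomizer is a variant of the halfspace mechanism of Duchi, Jordan, and Wainwright (2018). For a unit vector $\phi$,
$$\mathbb E[\xi(u)\operatorname{sign}\xi(\phi)]=\sqrt{2/\pi}\,\langle u,\phi\rangle,$$
and randomized response multiplies this mean by $\tanh(\varepsilon/2)$. Given the past and $A_t$, the unclipped score is therefore an unbiased estimate of
$$\underline L_t(c)=\langle u_{A_t,g_c},\mathbb E_{z\sim P}\phi_{A_t}(z)\rangle .$$
Its variance is at most $\kappa^2U^2/m_0\le\eta^2$. By Eq. (4), $\underline L_t(c)\le L_P(g_c)$, so clipping $\underline L_t(c)$ to $[0,1]$ gives a number between these two values. Clipping is 1-Lipschitz, and hence
$$\underline L_t(c)-\eta\le\mathbb E[s_t(c)\mid\text{past},A_t]\le L_P(g_c)+\eta.$$
Averaging the left inequality over $c\sim w_t$ and $A_t$, and using Eq. (5), gives
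$$\mathbb E\langle w_t,s_t\rangle\ge\mathbb E\sum_cw_t(c)L_P(g_c)-\zeta-\eta.$$
Apply the right inequality to an optimal $c$, and take expectations in Eq. (2). The expected regret is at most $\zeta+2\eta+\sqrt{\ln C/(2T)}\le\zeta+3\eta$. ∎

**Proof of Theorem 4.2.** For (a), choose $\zeta^*<\alpha_1<\alpha_2<\alpha$, and choose a kernel and $\eta$ with $\zeta+3\eta\le\alpha_1$. Regret is nonnegative, so by Markov's inequality one run of Algorithm 1 is $\alpha_2$-optimal with probability at least $1-\alpha_1/\alpha_2$.

A number of independent runs that does not depend on $C$ thus produces an $\alpha_2$-optimal finalist with probability at least $1-\beta/2$. For each finalist $g$, apply randomized response to Bernoulli$(g(z))$ bits from fresh records. A constant number of records estimates all finalists' losses within $(\alpha-\alpha_2)/2$, with probability at least $1-\beta/2$. Return the finalist with the smallest estimate. The user sends $O(\log C)$ bits in total, so the market's moves fit in a tree of size $C^{O(1)}$.

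Part (b) follows from Proposition 4.3.

For (c), suppose $\zeta^*<1$. For large $C$, part (a) gives a pure DP protocol with success probability above $q/C$ at some tolerance $\alpha<1$. On a task concentrated on one record, all losses are $0$ or $1$, so $\alpha$-optimal means optimal. Proposition 4.3 with tolerance zero gives $\zeta^*=0$. ∎

**Proof of Corollary 4.5.** Assume $\beta<1$. Take evolvable kernels of gap $\alpha/16$ for $\mathcal G$ and $1-\mathcal G$. Keep a set $V$ of unsettled learnwares, initially $[C]$, and run for $T=\lceil\log_2(2C/\beta)\rceil$ rounds or until $V$ is empty.

In each round, draw the anchors of both kernels uniformly from $V$. The two mean embeddings define an interval containing $L_P(g_c)$ for every $c$. The expected width for uniform $c\in V$ is at most $\alpha/8$. The expected fraction of $V$ with width above $\alpha/2$ is therefore at most $1/4$.

Estimate the endpoints by the unclipped averages of Algorithm 1. Their summands have absolute value $\kappa|\xi(u)|$ and are sub-Gaussian. Hence $O(\log C)$ records make all endpoint errors at most $\alpha/4$, except with probability $\min\{1/4,\beta/(2T)\}$.

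Settle $c$ at the estimated midpoint whenever its estimated width is at most $\alpha$. If the endpoints are accurate, this errs by at most $3\alpha/4$, and every $c$ of true width at most $\alpha/2$ is settled. Thus $\mathbb E|V|$ at least halves in each round, and $V$ ends nonempty with probability at most $\beta/2$. An inaccurate endpoint occurs with probability at most $\beta/2$. ∎

## Appendix D: Proof of Theorem 4.6

Merge identical learnwares, fix $P\in\mathcal P$, and let $c^*$ be optimal in the large market. Given positive weights $w$ on the market, we construct a round that uses one batch and produces scores $s\in[0,1]^C$. Let $E$ be the event that the round opens no learnware that is $\alpha$-optimal in the large market. We will ensure that
$$\mathbb E\big[\langle w,s\rangle-s(c^*)\mathbf 1_E\big]\ge\theta.\tag{8}$$
In both constructions below, the market draws a small market $M'\sim w^{C_0}$. We write $O$ for the set of its positions opened in the transcript $\tau$.

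**The First Term of $\theta$.** Run $\Pi$ on $M'$. Let $w_{\tau,j}$ be the posterior law of the $j$-th entry of $M'$ given $\tau$. By Eq. (6), it does not depend on $P$, so the market can compute it. Set
$$s(c)=\frac1{C_0}\sum_{j\notin O}\min\Big\{1,\frac{w_{\tau,j}(c)}{w(c)}\Big\}.$$
A high score means that $c$ could plausibly have been present and left closed. By Bayes' rule,
$$\mathbb E[s(c^*)\mathbf 1_E]\le\frac1{C_0}\sum_{j}\Pr[E\mid M'_j=g_{c^*}]\le1-p,$$
because a small market containing $g_{c^*}$ has the same optimal loss as the large one.

Let $\bar a_\tau$ be the mean of $a_\tau(M')$ when the opened entries are fixed as in $\tau$ and the others are drawn independently from $w$. The posterior of the unopened entries has density $a_\tau/\bar a_\tau\le1/\bar a_\tau$ with respect to their product prior. Superadditivity of KL divergence against a product measure gives
$$\sum_{j\notin O}\mathrm{KL}(w_{\tau,j}\|w)\le\ln(1/\bar a_\tau).$$
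Moreover,
$$\Pr[\tau]=\Pr[M'\text{ is consistent with }\tau]\cdot\bar a_\tau\cdot\mathbb E_Db_\tau(D),$$
so Eq. (7) gives $\mathbb E[1/\bar a_\tau]\le H$. By Jensen's inequality, the expected sum of the divergences is at most $\ln H$. Pinsker's inequality and Cauchy–Schwarz then yield
$$\mathbb E\langle w,s\rangle=\mathbb E\,\frac1{C_0}\sum_{j\notin O}\big(1-\mathrm{TV}(w_{\tau,j},w)\big)\ge1-\frac q{C_0}-\sqrt{\frac{\ln H}{2C_0}} .$$
This proves Eq. (8) when the first term attains the maximum.

**The Second Term of $\theta$.** Let the market choose all hints and indices uniformly at random, showing entries of $M'$. Let $h_\tau\ge1/H$ be the product of the probabilities of these choices along $\tau$. Draw a uniform position $j$, and let $M^{j,c}$ be $M'$ with its $j$-th entry replaced by $g_c$. Set
$$s(c)=\mathbf 1[j\notin O]\,\frac{a_\tau(M^{j,c})}{Hh_\tau}\in[0,1].$$
By Eq. (6), for any set $E'$ of transcripts, $H\,\mathbb E[s(c)\mathbf 1_{E'}]$ is the probability that a genuine run of $\Pi$ on $M^{j,c}$ leaves $j$ closed and lies in $E'$. Hence $\mathbb E[s(c^*)\mathbf 1_E]\le(1-p)/H$. For $c\sim w$, the market $M^{j,c}$ is independent of $j$, so $\mathbb E\langle w,s\rangle\ge(1-q/C_0)/H$. This proves Eq. (8) in the other case.

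**Iteration.** Run $T$ rounds with exponential weights. The variables $X_t=\langle w_t,s_t\rangle-s_t(c^*)\mathbf 1_{E_t}$ lie in $[-1,1]$ and have conditional mean at least $\theta$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$,
$$\sum_tX_t\ge\theta T-\sqrt{2T\ln(1/\beta)} .$$
If every $E_t$ occurs, Eq. (2) gives $\sum_tX_t\le\sqrt{(T/2)\ln C}$. Together, the two bounds would imply $\theta^2T\le\frac52\ln(C/\beta)$, contrary to the choice of $T$. So some round opens an $\alpha$-optimal learnware with probability at least $1-\beta$.

Each record is used in one run of the user's strategy. All other rounds can be regarded as part of the market's behavior in that run. The protocol is therefore $(\varepsilon,\delta)$-DP. ∎

## Appendix E: Proofs for Section 5

**Lemma E.1.** *Suppose that each set $B$ of at most $r$ learnwares is assigned a family $\mathcal R_B$ of at most $N$ subsets of $\mathcal Z$. Suppose that for every finite nonempty $M\subseteq\mathcal G$ and every $z$, there are $B\subseteq M$ with $|B|\le r$ and $R\in\mathcal R_B$ such that $z\in R$ and every $g\in M$ varies by at most $\eta$ on $R$. Then for every $n$ there is an evolvable kernel with $n$ anchors and gap $\eta+r/(n+1)$.*

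*Proof.* The families $\mathcal R_B$, with $B$ taken from $A$, generate a partition of $\mathcal Z$. Its number of cells is bounded in terms of $n,r,N$. Let $\phi_A(z)$ be the indicator vector of the cell of $z$, and let $u_{A,g}$ list the infima of $g$ on the cells. Then Eq. (4) holds and the norms are uniformly bounded.

Given $g_0,\dots,g_n$ and $z$, choose $B$ and $R$ as in the hypothesis. For all but at most $r$ indices $i$, the set $B$ occurs within $g_{-i}$. For these indices, the cell of $z$ lies in $R$, and the gap of $g_i$ is at most $\eta$. Exchangeability gives Eq. (5). ∎

**Proof of Theorem 5.1(a).** We use the simplex construction from point location (Clarkson 1988; Meiser 1993), which also underlies the halfspace containers of Braverman et al. (2021). For a set $B$, consider its hyperplanes together with the $2d$ facet hyperplanes of the cube. Let $\mathcal R_B$ contain, for each choice of at most $d+1$ vertices of this arrangement, the set of their strictly positive convex combinations, intersected with $\mathcal Z$.

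Given $M$ and $z$, the closure of the face containing $z$ in the arrangement of $M$ is a polytope. By Carathéodory's theorem, $z$ is a strictly positive convex combination of at most $d+1$ of its vertices. Each vertex is the intersection of $d$ hyperplanes. The corresponding set $R$ therefore belongs to $\mathcal R_B$ for some $B\subseteq M$ with $|B|\le d(d+1)$.

Each affine function of $M$ is either nonnegative or nonpositive on the whole polytope. Its sign is therefore constant on $R$, and so is every $g\in M$. Apply Lemma E.1 with $\eta=0$. For the count of openings, use Proposition 4.4 with $n=\lceil4d(d+1)/\alpha\rceil$ and accuracy parameter $\alpha/4$. ∎

**Proof of Theorem 5.1(b).** The real exponential field is o-minimal (Wilkie 1996), and o-minimal structures are distal (Simon 2013). We use the following property of distal structures (Chernikov and Simon 2015, Theorem 21):

> For each definable relation $\varphi(z;y)$, there is a definable relation $\vartheta(z;y_1,\dots,y_r)$ with the following property. For every finite parameter set $Y$ with $|Y|\ge2$ and every $z$, there are $y_1,\dots,y_r\in Y$ such that the set defined by $\vartheta(\cdot\,;y_1,\dots,y_r)$ contains $z$, and every $\varphi(\cdot\,;y)$ with $y\in Y$ is constant on that set.

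Apply this to the relation $g_\omega(z)\ge t$, with $y=(\omega,t)$. Fix one parameter $\omega_g$ for each learnware and an integer $N_0\ge1$. For a set $M$, let
$$Y_M=\{\omega_g:g\in M\}\times\{0,1/N_0,\dots,1\}.$$
Let $\mathcal R_B$ consist of the sets defined by $\vartheta$ with parameters in $Y_B$. The hypothesis of Lemma E.1 holds with $\eta=1/N_0$. Letting $N_0$ and $n$ grow gives $\zeta^*(\mathcal G)=0$. The same argument applies to $1-\mathcal G$. ∎

**Proof of Theorem 5.2.** We combine a Ramsey argument, as in Alon et al. (2019), with the classical use of Hilbert's inequality on triangular matrices (Kwapień and Pełczyński 1970). Let $p$ be the success probability.

Consider the markets $g_c=\mathbf 1[z\notin[t_{c-1},t_c)]$ with $t_0<\dots<t_C$, and tasks concentrated on a point $z$ with $t_{J-1}<z<t_J$. Only $g_J$ is $\alpha$-optimal. Such an instance is specified by $J$ and a $(C+2)$-element subset of $\mathbb N$.

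For each index sequence $\sigma$ of length at most $q$, consider the probability that the announced indices begin with $\sigma$. Color each subset by these probabilities, for all $\sigma$ and $J$, rounded to precision $\eta$. Ramsey's theorem gives an infinite set $\mathcal N$ whose subsets all have the same color. Let $P_\sigma(J)$ be the probabilities for one of these subsets. They are within $\eta$ of those for any other, and they satisfy
$$P_\varnothing(J)=1,\qquad\sum_cP_{\sigma c}(J)\le P_\sigma(J),\qquad p\le\sum_{|\sigma|<q,\ J\notin\sigma}P_{\sigma J}(J).\tag{9}$$

We claim that if $J,J+1\in[C]$ do not occur in $\sigma$, then $\Delta=|P_{\sigma c}(J)-P_{\sigma c}(J+1)|\le4\eta$ for every $c$. To see this, fix all endpoints except $t_J$ in $\mathcal N$. Leave room between $t_{J-1}$ and $t_{J+1}$ for elements $z_1<s_1<\dots<z_N<s_N$ of $\mathcal N$. Let $M_l$ be the market with $t_J=s_l$. The instance $(M_l,z_i)$ has optimal index $J$ if $i\le l$, and $J+1$ otherwise.

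Until $c$ is announced, the run shows only learnwares in $\sigma$, which are common to all $M_l$. By Lemma A.1, the probability of $\sigma c$ is within $\eta$ of an inner product $\langle v_l,\psi_i\rangle$. Here $\|\psi_i\|\le1$ and $\|v_l\|\le U$, with $U$ independent of $N$. Hilbert's inequality says that the matrix with off-diagonal entries $1/(l-i)$ and zero diagonal has operator norm at most $\pi$. Therefore
$$(\Delta-4\eta)\sum_{i<l}\frac1{l-i}\le\Big|\sum_{i\ne l}\frac{\langle v_l,\psi_i\rangle}{l-i}\Big|\le\pi NU .$$
The sum on the left is at least $N(\ln N-1)$. Letting $N\to\infty$ proves the claim.

Now let $\eta\to0$ along a sequence on which all the $P_\sigma(J)$ converge. The limits satisfy Eq. (9), and they satisfy the claim with $\Delta=0$. Call a maximal run of consecutive indices outside $\sigma$ a *block* of $\sigma$. Both $P_\sigma$ and $P_{\sigma c}$ are constant on each block $G$ of $\sigma$. Put
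$$W_j=\sum_{|\sigma|=j}\ \sum_{G\text{ block of }\sigma}P_\sigma(G).$$
Then $W_0=1$. Each block of $\sigma$ contains at most two blocks of $\sigma c$, so Eq. (9) gives $W_{j+1}\le2W_j$. Summing the last inequality of Eq. (9) over $J$,
$$Cp\le\sum_{|\sigma|<q}\ \sum_{G}\ \sum_{J\in G}P_{\sigma J}(G)\le\sum_{j<q}W_j\le2^q-1.\qquad∎$$

**Proof of Theorem 5.3.** Two points of a plane can be shattered by lines. Three cannot, since two points determine a line. So the VC dimension is two.

Take any $(n,U,\zeta)$-evolvable kernel, and let $w$ be uniform on the lines of $\mathbb F_r^2$. Fix $A$. Let $\mu$ and $\mu_\Gamma$ be the means of $\phi_A$ over the plane and over the line $\Gamma$. Two random distinct points of a random line form a uniform pair of distinct points of the plane. Their centered features have nonpositive expected inner product, because the centered features sum to zero over the plane. Thus $\mathbb E_\Gamma\|\mu_\Gamma-\mu\|^2\le1/r$.

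The loss $g_\Gamma$ vanishes on $\Gamma$, so Eq. (4) gives $\langle u_{A,g_\Gamma},\mu_\Gamma\rangle\le0$. Hence $\mathbb E_\Gamma\langle u_{A,g_\Gamma},\mu\rangle\le U/\sqrt r$. Averaging Eq. (5) over the plane yields
$$\zeta\ge1-\frac1r-\frac U{\sqrt r}.$$
Letting $r\to\infty$ gives $\zeta^*=1$. A class of infinite VC dimension shatters $r^2$ points for every $r$. It therefore realizes the same configuration, and the same bound applies. ∎
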